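# ONLINE LINEAR PROGRAMMING WITH LOW-RANK COSTS: THE PRICE OF AN UNKNOWN SUBSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequences of $T$ linear programs under the geometric mean criterion, when the objectives are nonnegative and have rank $r$ but their span is unknown. For fixed $r$, large $T$ and the worst polytope in $n\ge C_r\ln T$ variables, the minimax regret is $(r-\log^* r+O(1))\ln T+r\ln n$, up to $O_r(\ln\ln nT)$. Here $\log^*$ is the iterated logarithm and the $O(1)$ is absolute. When the span is known, the coefficient $r/2$ suffices.

**Keywords:** Linear programming; online learning; aggregating algorithm; low rank; lower bounds.

## 1. Introduction.

A linear program that is solved every day may have many variables and a vast number of vertices, while its objective is driven by only a few prices. The modeler need not know in advance how those prices enter the objective. One would still like a guarantee that depends mainly on their number.

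Levina, Levin, McGill and Nediak [9] apply Vovk's Aggregating Algorithm (AA) [15], with a uniform prior, to sequences of linear programs. On a polytope with $k$ vertices, the geometric mean of their payoffs is within a factor $e^{-R/T}$ of that of the best fixed solution, where the *regret* $R$ is at most $(k-\frac12)\ln(T+k)$ plus a constant. As a reality test, they show that the payoffs converge to the optimum when the cost vector never changes. A constant sequence has rank at most one. We ask how far their guarantee can be improved for sequences of any small rank $r$.

Without a rank restriction, the argument of Blum and Kalai [1] gives the uniform prior regret at most $\ln\binom{T+d}{d}$ in dimension $d$; see also [6] and [10, Theorem 4.5]. On a simplex, which is Cover's portfolio problem [2], the optimal regret is $\frac d2\ln T+O_d(1)$ [3, 13]. There the uniform prior wastes a factor of two.

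Unknown subspaces were studied for bounded additive losses by Hazan, Koren, Livni and Mansour [7], who obtained regret $O(r\sqrt T)$. Koren and Livni [8] reduced this to $\sqrt{rT}$ up to logarithmic factors, the rate for a known subspace. Rank-dependent logarithmic bounds appear in [11], under boundedness and curvature assumptions that fail when a payoff may vanish. We know of no earlier result on the leading coefficient for the geometric mean with an unknown subspace.

We show that the factor of two can then essentially not be recovered. A variant of the uniform-prior algorithm has regret at most $r\ln(n+1)+r\ln(T+r)$ on every polytope in $\mathbb R^n$. Our main construction gives polytopes, depending on $T$ and needing only $O_r(\ln T)$ variables, on which no strategy lowers the coefficient of $\ln T$ by more than $\log^* r+2$. A second algorithm lowers it by at least $\log^* r-5$ on every polytope, so the iterated logarithm belongs to the problem itself.

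Several ingredients are borrowed. Dividing time at the appearance of new directions is from [7], pools of random strategies are from [15], and the final summation in the lower bound is Shtarkov's [14]. Our tree of solutions resembles the branching experts of [5]. The neighborhoods in the upper bound are related to the square-root metric on convex bodies used in [4].

Section 2 describes the game and the algorithms. Section 3 states and discusses the bounds. The proofs are in the Appendix.

## 2. Problem Description.

Let $X=\{\mathbf x:\mathbf A\mathbf x\le\mathbf b\}\subset\mathbb R^n$ be nonempty and bounded. Write $c(\mathbf x)=\mathbf c^\top\mathbf x$, and let $\Omega$ consist of the cost vectors that are nonnegative and not identically zero on $X$. A Decision Maker (DM) plays against Reality.

**Protocol:**

FOR $t=1,\dots,T$:

- DM selects $\mathbf x_t\in X$.
- Reality reveals $\mathbf c_t\in\Omega$.

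The regret is
$$R_T=\max_{\mathbf x\in X}\sum_{t=1}^T\ln c_t(\mathbf x)-\sum_{t=1}^T\ln c_t(\mathbf x_t).$$
Thus DM's geometric mean is $e^{-R_T/T}$ times that of the best fixed solution. We take DM to be deterministic. By concavity, replacing a random decision by its mean does not increase the expected regret on any sequence.

The *rank* of a cost sequence is the dimension of $\{(c_1(\mathbf x),\dots,c_T(\mathbf x)):\mathbf x\in X\}$. It is at most the rank of the matrix $[\mathbf c_1\cdots\mathbf c_T]$. We study
$$\mathcal R(r,n,T)=\sup_{X\subset\mathbb R^n}\ \inf_{\rm DM}\ \sup_{{\rm rank}\le r}R_T ,$$
where DM knows $X$, $r$ and $T$. Throughout, $C$ denotes positive constants that depend only on $r$, and $|\cdot|$ denotes the volume of a set in its own dimension. A point has volume 1.

**Example 1.** Let $X$ be the unit simplex in $\mathbb R^n$, and let $c_t(\mathbf x)=x_1$ for all $t$. With learning rate 1, the product of the payoffs of the algorithm of [9] is the average of $x_1^T$ over $X$. Its regret is therefore $\ln\binom{T+n-1}{n-1}$, which grows like $(n-1)\ln T$, although the rank is one.

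Call a stage *novel* if its cost, as a function on $X$, is not a linear combination of the earlier costs and the constant 1. The rank equals the number of novel stages $t_1<t_2<\cdots$. Put
$$\pi_j\mathbf x=(c_{t_1}(\mathbf x),\dots,c_{t_j}(\mathbf x)),\qquad X_j=\pi_jX .$$
Then $X_j$ is a full-dimensional polytope in $\mathbb R^j$, and $X_0$ is a point. Every cost revealed before stage $t_{j+1}$ is a nonnegative affine function on $X_j$. We also write $\pi_j$ for the projection of $\mathbb R^l$ onto its first $j$ coordinates.

For $\mathbf z\in X_j$, let $\sigma_j(\mathbf z)$ be the centroid of $\{\mathbf x\in X:\pi_j\mathbf x=\mathbf z\}$. A *fiber* of $X_j$ is the segment lying over one point of $X_{j-1}$. Let $w_j$ be the greatest length of a fiber, and let $e_j(\mathbf z)$ be the distance from $\mathbf z$ to the nearer end of its fiber.

Our first algorithm is the *projected AA*. After $j$ novel stages, it plays the average of $\sigma_j(\mathbf z)$ under the density on $X_j$ proportional to $\prod_{s<t}c_s(\mathbf z)$. It needs neither $r$ nor $T$.

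Our second algorithm uses $T$ and two families of densities. On each fiber of $X_j$, let $\psi_j$ be the probability density proportional to $1/(e_j+w_j/T)$.

The other family uses the universal barrier of Nesterov and Nemirovskii [12, Chapter 2]. On the interior of every convex body $K\subset\mathbb R^j$ there is a smooth function $F$ with positive definite Hessian such that, at every interior point $\mathbf z$,
$$\mathbf d^\top\nabla^2F(\mathbf z)\mathbf d\le1\ \Rightarrow\ \mathbf z+\mathbf d\in K,\qquad\quad \nabla F(\mathbf z)^\top(\mathbf y-\mathbf z)\le\vartheta_j\quad(\mathbf y\in K).\tag{1}$$
The number $\vartheta_j$ depends only on $j$. By John's theorem, there are affine coordinates in which $X_j$ contains the unit ball and lies in the concentric ball of radius $j$. In these coordinates, take $F$ for $K=X_j$ and put
$$F_\epsilon(\mathbf z)=F\Big(\frac{\mathbf z}{1+\epsilon}\Big),\qquad \Phi=\sum_{\epsilon\in E}\epsilon F_\epsilon,\qquad E=\{2^{-l}:0\le l\le\lceil\log_2T\rceil\}.$$
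Let $\varphi_j$ be the probability density on $X_j$ proportional to $\det\nabla^2\Phi$.

> **Pool.** A strategy is indexed by a random seed $\theta$ and starts at the point $\mathbf z_0\in X_0$. After the $j$th novel stage it tosses a fair coin and does one of the following.
>
> - *Restart:* draw $\mathbf z_j$ from $\varphi_j$.
> - *Extend:* draw $\mathbf z_j$ from $\psi_j$ on the fiber over $\mathbf z_{j-1}$.
>
> **Recommendations.** After $j$ novel stages, $\boldsymbol\xi_t(\theta)=\sigma_j(\mathbf z_j)$.
>
> **Decision.** $\mathbf x_t$ is the mean of $\boldsymbol\xi_t(\theta)$ with weights $\prod_{s<t}c_s(\boldsymbol\xi_s(\theta))$.
>
> **Figure 1.** The restarting AA.

This is the AA with learning rate 1. Its payoffs telescope, so that for every cost sequence
$$\prod_{t}c_t(\mathbf x_t)=\mathsf E_\theta\prod_tc_t(\boldsymbol\xi_t(\theta)).\tag{2}$$
We make no claim about the running time of either algorithm.

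## 3. Analysis for cost sequences of low rank.

We begin with an explicit bound that does not involve the number of vertices.

**Proposition 1.** *On every polytope $X\subset\mathbb R^n$ and every sequence of rank $r$, the projected AA satisfies*
$$R_T\le r\ln(n+1)+\sum_{i=1}^r\ln(T+i).$$

The lower bound is parametrized by a *schedule* $\mathbf a\in[0,1]^r$. Put $a_{r+1}=1$, and for $1\le i\le j\le r$ define
$$u_{jj}=1-a_j,\qquad u_{i,j+1}=\max\{u_{ij}-a_{j+1},\ u_{ij}/2\}.$$
The *value* of the schedule is
$$\gamma(\mathbf a)=\sum_{i\le j\le r}(u_{ij}-u_{i,j+1})=r-\sum_{j=1}^ra_j-\frac12\sum_{i=1}^ru_{ir}.\tag{3}$$

**Proposition 2.** *For every schedule, $T\ge C$ and $n\ge C\ln T$,*
$$\mathcal R(r,n,T)\ge\gamma(\mathbf a)\ln T+r\ln n-C\ln\ln(nT).$$

Informally, Reality makes DM estimate the biases of several coins, and DM pays for every digit that the data reveal. A bias of size $p$ can be located to within $\sqrt{p/T}$. Thus $j$ ordinary coins cost $\frac j2\ln T$.

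Reality then opens one new cost direction. It is close to 1 on the vertices that agree with the estimates so far, and nonpositive on the others. Subtracting multiples of it removes the estimates from all $j$ biases at once and keeps the costs nonnegative. The remaining biases have size $T^{-1/2}$, so they can be located to within $T^{-3/4}$.

About $\log_2r$ such steps bring the old coins close to precision $1/T$. The directions opened on the way carry coins of their own, which are refined by about $\log_2\log_2r$ further steps, and so on. Each level of this recursion forfeits about $\ln T$. In the notation above, coin $i$ has bias of order $T^{u_{ij}-1}$ in phase $j$.

For the upper bound, call real numbers $(a_j,v_j)_{j=1}^r$ *admissible* if
$$0\le a_j\le2,\qquad v_j\ge\frac{j-i}2\Big(1-\sum_{l=i+1}^ja_l\Big)\quad(0\le i\le j).\tag{4}$$
In particular $v_j\ge0$. Put $v_0=0$, and let $\Gamma_r$ be the supremum, over admissible numbers, of
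$$\Gamma=\sum_{j=1}^r\min\{v_j,\ 1-a_j+v_{j-1}-v_j\}.\tag{5}$$
The two entries of the minimum will be the prices of restarting and of extending.

**Proposition 3.** *For $T\ge C$, on every polytope $X\subset\mathbb R^n$ and every sequence of rank $r\ge1$, the restarting AA satisfies*
$$R_T\le\Gamma_r\ln T+r\ln n+C\ln\ln T.$$

Let $\tau_1=1$ and $\tau_{k+1}=2^{\tau_k}$. Define $\log^*y$ as the least integer $k\ge0$ with $\tau_{k+1}\ge y$.

**Lemma 1.** *Some schedule has $\gamma(\mathbf a)\ge r-\log^*r-2$, and $\Gamma_r\le r-\log^*r+5$. For $r=1,2,3$ there are schedules of value $\frac12,1,\frac74$ respectively, and $\Gamma_r$ does not exceed these values.*

All these upper coefficients are nondecreasing in $r$, and rank zero gives no regret. The preceding statements therefore combine into the main result.

**Theorem 1.** *For each $r\ge1$ there is a constant $C$ such that, whenever $T\ge C$ and $n\ge C\ln T$,*
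$$\mathcal R(r,n,T)\ge(r-\log^*r-2)\ln T+r\ln n-C\ln\ln(nT),$$
$$\mathcal R(r,n,T)\le(r-\log^*r+5)\ln T+r\ln n+C\ln\ln T .$$
*For $r=1,2,3$, both coefficients of $\ln T$ may be replaced by $\frac12$, $1$ and $\frac74$ respectively.*

For comparison, suppose that the subspace is disclosed.

**Proposition 4.** *Suppose DM is given $r$ linear functions in advance, and every cost is an affine combination of them on $X$, with arbitrary coefficients and constant term. For $T\ge C$, DM can guarantee $R_T\le\frac r2\ln T+C\ln\ln T$.*

Take $n=\lceil C\ln T\rceil$, so that $r\ln n$ is of lower order. Ignorance of the subspace then leaves the coefficient $r/2$ intact for ranks one and two. At rank three it raises the coefficient from $\frac32$ to $\frac74$. As $r$ grows, it multiplies the coefficient by a factor tending to two. The coefficient of the uniform prior in Proposition 1 is thus asymptotically optimal in $r$.

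The hard polytope must depend on $T$. If $X$ has $k$ vertices, Carathéodory's theorem in $X_r$ gives an optimal solution that combines $r+1$ of them. Mixing the portfolios of [3] over all such tuples gives regret $\frac r2\ln T+(r+1)\ln k+O_r(1)$. Our polytopes have at most $(nT)^r$ vertices, so polynomially many vertices are enough. We do not determine the exact coefficient for $r\ge4$.

## Appendix. Proofs.

We use the following standard fact (compare [1]). If $g\ge0$ is continuous and concave on a compact convex set $K$ of dimension $d$, then for every integer $p\ge1$,
$$\frac1{|K|}\int_Kg^p\ \ge\ \binom{p+d}{d}^{-1}\max_Kg^p.\tag{6}$$
Indeed, the set $\{g\ge s\max g\}$ contains a translate of $(1-s)K$, and $\int_0^1ps^{p-1}(1-s)^d\,ds=\binom{p+d}d^{-1}$.

The case $p=1$ has two consequences. A nonnegative affine function on $K$ is at most $d+1$ times its value at the centroid. Also, since fiber length is concave on $X_{j-1}$,
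$$w_j|X_{j-1}|\le j|X_j|.\tag{7}$$

### A. Proof of Proposition 1.

Let $I_t$ be the average of $\prod_{s\le t}c_s$ over the polytope $X_j$ that is current after stage $t$, with $I_0=1$. At a stage that is not novel, $I_t=I_{t-1}c_t(\mathbf x_t)$.

At the $j$th novel stage, $c_t\le(n+1)c_t(\sigma_{j-1}(\mathbf z))$ on the fiber over $\mathbf z$. By (7),
$$I_t\le\frac{(n+1)w_j}{|X_j|}\int_{X_{j-1}}c_t(\sigma_{j-1}(\mathbf z))\prod_{s<t}c_s(\mathbf z)\,d\mathbf z\le j(n+1)\,I_{t-1}\,c_t(\mathbf x_t).$$
Hence $I_T\le r!\,(n+1)^r\prod_tc_t(\mathbf x_t)$. Now apply (6) on $X_r$, with $p=T$, to the concave function $(\prod_tc_t)^{1/T}$. Since $r!\binom{T+r}r=\prod_{i=1}^r(T+i)$, the bound follows. ∎

### B. Proof of Proposition 2.

**Scales.** Fix $\kappa>0$ by $384\,r^28^r\kappa^2=\frac12$. For $1\le i\le j\le r$ put
$$\mu_{ij}=8^{-j}T^{u_{ij}-1},\qquad K_{ij}=\max\{1,\lfloor\kappa T^{u_{ij}-u_{i,j+1}}\rfloor\},\qquad\rho_{ij}=\mu_{ij}/K_{ij}.$$
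We have $0\le u_{ij}\le1$ and
$$\tfrac\kappa2\,T^{u_{ij}-u_{i,j+1}}\le K_{ij}\le T^{u_{ij}-u_{i,j+1}}\le T^{a_{j+1}}.\tag{8}$$
Consequently, for $j<r$,
$$\mu_{i,j+1}\le\rho_{ij}/8,\qquad\mu_{ij}\,\mu_{j+1,j+1}\le\rho_{ij}/8.\tag{9}$$

Let $M=r(nT)^r$, $q=\lceil16\ln M\rceil$ and $N=\lfloor(n-1)/(4qr)\rfloor$. The hypotheses on $n$ and $T$ give $N\ge1$ and $\ln N\ge\ln n-\ln\ln(nT)-C$.

**Words.** A *word* is a sequence $\theta=(\ell_1,\mathbf k_1,\dots,\ell_r,\mathbf k_r)$. Here $\ell_j\in\{1,\dots,N\}$, and $\mathbf k_j=(k_{1j},\dots,k_{jj})$ with $k_{ij}\in\{1,\dots,K_{ij}\}$. Its *prefix of level $j$* is $\theta|j=(\ell_1,\mathbf k_1,\dots,\mathbf k_{j-1},\ell_j)$.

For each word put $y_{ij}=k_{ij}\rho_{ij}\in[\rho_{ij},\mu_{ij}]$, and define backwards in $j$
$$p_{ir}=y_{ir},\qquad p_{ij}=p_{i,j+1}+y_{ij}(1-p_{j+1,j+1}).\tag{10}$$
We claim that
$$|p_{ij}-y_{ij}|\le\rho_{ij}/4,\qquad\text{and hence}\qquad0<p_{ij}\le2\mu_{ij}\le\tfrac14.\tag{11}$$
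This is clear for $j=r$. If it holds for $j+1$, then $p_{ij}-y_{ij}=p_{i,j+1}-y_{ij}p_{j+1,j+1}$. By (9), both terms on the right lie in $[0,\rho_{ij}/4]$, which proves the claim.

**The polytope.** By (3) and (8) there are at most $M$ prefixes. Give each an independent uniform string of length $q$ over four letters. By Hoeffding's inequality, two strings agree in more than $q/2$ places with probability at most $e^{-q/8}\le M^{-2}$. So there is a choice in which no two strings do.

Encode the letters by unit coordinate vectors and divide by $\sqrt q$. This assigns to each prefix $\nu$ a nonnegative unit vector $\mathbf q_\nu\in\mathbb R^{4q}$, with $\mathbf q_\nu^\top\mathbf q_{\nu'}\le\frac12$ for $\nu\ne\nu'$.

Reserve the first coordinate of $\mathbb R^n$, and $rN$ disjoint blocks $\mathbf x[j,\ell]\in\mathbb R^{4q}$ of other coordinates. For a word $\theta$, let $\mathbf x^\theta$ have first coordinate 1, blocks
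$$\mathbf x^\theta[j,\ell_j]=(1-p_{jj}/2)\,\mathbf q_{\theta|j}\qquad(1\le j\le r),$$
and zeros elsewhere. Let $X$ be the convex hull of these points. Because the first coordinate is 1, every affine function on $X$ is given by a cost vector.

**The costs.** For a prefix $\nu$ of level $j$ ending in $\ell$, and for $i\le j$, define
$$g_\nu(\mathbf x)=\mathbf q_\nu^\top\mathbf x[j,\ell],\qquad h_\nu=2g_\nu-1,\qquad f_{i\nu}=1-h_{\nu|i}-\sum_{l=i}^{j-1}y_{il}\,h_{\nu|(l+1)} .$$
The numbers $y_{il}$ in this formula are determined by $\nu$.

If $\theta|j=\nu$, then $h_\nu(\mathbf x^\theta)=1-p_{jj}$. Otherwise $h_\nu(\mathbf x^\theta)\in[-1,0]$. By (10),
$$f_{i\nu}(\mathbf x^\theta)=p_{ij}\qquad\text{when }\theta|j=\nu.\tag{12}$$

For an arbitrary word $\theta$, let $s\le j$ be the last level at which its prefix agrees with that of $\nu$, with $s=0$ if there is none. If $s\ge i$, then $f_{i\nu}(\mathbf x^\theta)\ge f_{i,\nu|s}(\mathbf x^\theta)=p_{is}>0$. If $s<i$, then $f_{i\nu}(\mathbf x^\theta)\ge1$. In both cases $f_{i\nu}(\mathbf x^\theta)\le2+\sum_{l\ge1}8^{-l}<3$.

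Therefore $f_{i\nu}/3$, $1-f_{i\nu}/3$ and $g_\nu$ belong to $\Omega$. Moreover, if only the last entry $\ell$ of $\nu$ varies, the $N$ functions $g_\nu$ sum to at most 1 on $X$. This holds because each $\mathbf x^\theta$ has just one nonzero block of level $j$, and that block has norm at most 1.

**The sequences.** Let $H=\lfloor T/(2r^2)\rfloor\ge T/(4r^2)$. A *transcript for $\theta$* is a labeled cost sequence with $r$ phases. Phase $j$ uses $\nu=\theta|j$ and consists of:

1. One stage with label $\ell_j$ and cost $g_\nu$.
2. For each $i\le j$, a batch of $H$ stages. Each is labeled either a success, with cost $f_{i\nu}/3$, or a failure, with cost $1-f_{i\nu}/3$. If $K_{ij}\ge2$, the number $S$ of successes must satisfy $|3S/H-y_{ij}|<\rho_{ij}/2$.

The phases use at most $r+r^2H\le T$ stages, and the remaining stages have cost 1. All costs lie in the span of $1,g_{\theta|1},\dots,g_{\theta|r}$, so the rank is at most $r$.

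The labels of a batch determine its digit $k_{ij}$. Hence distinct words have disjoint sets of transcripts, and the cost at stage $t$ is determined by the first $t$ labels. Given the first $t-1$ labels, DM's decision is fixed, and the costs attached to the possible next labels sum to at most 1 on $X$. Summing from the last stage backwards gives
$$\sum_{\text{all transcripts}}\ \prod_tc_t(\mathbf x_t)\le1.\tag{13}$$

Now sum $\prod_tc_t(\mathbf x^\theta)$ over the transcripts for one word $\theta$. The first stage of each phase contributes a factor $1-p_{jj}/2\ge\frac12$. By (12), a batch contributes the probability that $S\sim{\rm Bin}(H,p_{ij}/3)$ meets its condition. This probability is 1 if $K_{ij}=1$. Otherwise, by (11) and Chebyshev's inequality, the condition fails with probability at most
$$\frac{6\mu_{ij}/H}{(\rho_{ij}/4)^2}=\frac{96K_{ij}^2}{H\mu_{ij}}\le96\,\kappa^28^r\,\frac TH\,T^{u_{ij}-2u_{i,j+1}}\le\frac12 .$$
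The sum is therefore at least $2^{-r-r^2}$.

Suppose DM has regret at most $R$ on every transcript. Summing over words and using (13), (8) and (3), we obtain
$$e^R\ge2^{-r-r^2}N^r\prod_{i\le j}K_{ij}\ge N^rT^{\gamma(\mathbf a)}/C .$$
The estimate for $\ln N$ completes the proof. ∎

### C. Proofs of Propositions 3 and 4.

Fix a sequence of rank $r$ and a best fixed solution $\mathbf x^*$. Choose $\mathbf x^0\in X$ such that $\pi_r\mathbf x^0$ is the centroid of $X_r$. Put
$$\bar{\mathbf x}=(1-1/T)\mathbf x^*+\mathbf x^0/T,\qquad\bar{\mathbf z}_j=\pi_j\bar{\mathbf x},\qquad\delta=\frac1{(r+1)T}.$$
Then $\prod_tc_t(\bar{\mathbf x})\ge\frac14\prod_tc_t(\mathbf x^*)$.

Below, $c$ ranges over the nonnegative affine functions on $X_j$. We write $\dot c$ for the linear part of $c$ and $\|c\|$ for its maximum on $X_j$. The centroid bound in $X_r$ gives
$$c(\bar{\mathbf z}_j)\ge\delta\|c\|.\tag{14}$$
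First-order optimality of $\mathbf x^*$ gives $\sum_tc_t(\mathbf x^0)/c_t(\mathbf x^*)\le T$. Since $\|c_t\|\le(r+1)c_t(\mathbf x^0)$ and $c_t(\bar{\mathbf x})\ge c_t(\mathbf x^*)/2$, it follows that
$$\sum_t\|c_t\|/c_t(\bar{\mathbf x})\le2/\delta.\tag{15}$$

Define the symmetric convex sets
$$D_j=X_j-X_j,\qquad B_j=\Big\{\mathbf d\in\mathbb R^j:\ \dot c(\mathbf d)^2\le\tfrac\delta8\,\|c\|\,c(\bar{\mathbf z}_j)\ \text{ for all }c\Big\}.$$
By (14), $|\dot c(\mathbf d)|\le c(\bar{\mathbf z}_j)/2$ for $\mathbf d\in B_j$. We also have
$$\bar{\mathbf z}_j+2B_j\subset X_j,\qquad\pi_iB_j\subset B_i\ \ (i\le j),\qquad\tfrac\delta3D_j\subset B_j\subset\sqrt\delta\,D_j.\tag{16}$$
The first inclusion follows from the preceding inequality. The second follows by composing functions on $X_i$ with $\pi_i$. For the last two, use (14) and the fact that $\max_{D_j}\dot c\le\|c\|$, with equality when $\min_{X_j}c=0$.

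Let $\lambda_j=e_j(\bar{\mathbf z}_j)/w_j$. The function $e_j$ is a minimum of nonnegative affine functions with slope $\pm1$ along the fibers. Each of these has $\|c\|\ge w_j$. Hence
$$\delta\le\lambda_j\le\tfrac12,\qquad e_j\le\tfrac32\lambda_jw_j\ \text{ on }\bar{\mathbf z}_j+B_j.\tag{17}$$

**Lemma 2.** *There is $\beta=\beta(r)>0$ such that, for $1\le j\le r$ and $0\le i\le j$,*
$$|B_j|\ge\beta\,T^{-j}\Big(T\prod_{l=i+1}^j\lambda_l\Big)^{(j-i)/2}|X_j|.$$

*Proof.* For $i\le l\le j$, let $S_l=D_l\cap\ker\pi_i$ and $\omega_l=\prod_{m=i+1}^l(\lambda_m/3)$. We show by induction that $\bar{\mathbf z}_l+\omega_lS_l\subset X_l$. This holds for $l=i$, because $S_i=\{0\}$.

Let $l>i$ and $\mathbf d\in S_l$. By induction, some $\mathbf y\in X_l$ lies over $\bar{\mathbf z}_{l-1}+\omega_{l-1}\pi_{l-1}\mathbf d$. The vector $\boldsymbol\zeta=\omega_{l-1}\mathbf d-(\mathbf y-\bar{\mathbf z}_l)$ is parallel to the fibers and lies in $2D_l$, so its length is at most $2w_l$. Thus $\bar{\mathbf z}_l+\lambda_l\boldsymbol\zeta/2\in X_l$. The point
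$$\bar{\mathbf z}_l+\omega_l\mathbf d=\frac{\lambda_l}3\mathbf y+\frac23\Big(\bar{\mathbf z}_l+\frac{\lambda_l}2\boldsymbol\zeta\Big)+\frac{1-\lambda_l}3\bar{\mathbf z}_l$$
is then a convex combination of points of $X_l$, which completes the induction.

For $\mathbf d\in S_j$ we now have both $|\dot c(\mathbf d)|\le c(\bar{\mathbf z}_j)/\omega_j$ and $|\dot c(\mathbf d)|\le\|c\|$. So $\sqrt{\delta\omega_j/8}\,S_j\subset B_j$. By (16) and convexity,
$$B_j\supset\sqrt{\delta\omega_j/32}\;S_j+\tfrac\delta6D_j .$$
Fubini's theorem gives $|B_j|\ge(\delta\omega_j/32)^{(j-i)/2}(\delta/6)^i|S_j||X_i|$. Finally, $|S_j||X_i|\ge|X_j|$, because the part of $X_j$ over any point of $X_i$ lies in a translate of $S_j$. ∎

**Lemma 3.** *On $\bar{\mathbf z}_j+B_j$ we have $\varphi_j\ge|X_j|\big/\big(C(T\ln T)^j|B_j|^2\big)$.*

*Proof.* Both sides transform as densities under affine maps, so we may use the coordinates in which $\Phi$ was defined. There $|X_j|\le C$, and $F_\epsilon$ satisfies (1) for the body $(1+\epsilon)X_j$.

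That body contains the ball of radius $\epsilon$ about every point of $X_j$. Hence $\epsilon\|\nabla F_\epsilon\|_2\le\vartheta_j$ on $X_j$, and so $\|\nabla\Phi\|_2\le C\ln T$ there. Since $\nabla\Phi$ is injective, a change of variables gives
$$\int_{X_j}\det\nabla^2\Phi\le C(\ln T)^j .$$

Fix $\mathbf z\in\bar{\mathbf z}_j+B_j$ and $c$ with $\|c\|=1$. Let $\epsilon$ be the least element of $E$ with $\epsilon\ge c(\bar{\mathbf z}_j)$. By (14), $\epsilon\le(r+1)c(\bar{\mathbf z}_j)$. The function $c+\epsilon$ is nonnegative on $(1+\epsilon)X_j$ and is at most $3\epsilon$ at $\mathbf z$. The first part of (1) therefore gives, for every $\mathbf d$,
$$\dot c(\mathbf d)^2\le9\epsilon^2\,\mathbf d^\top\nabla^2F_\epsilon(\mathbf z)\mathbf d\le9(r+1)\,c(\bar{\mathbf z}_j)\,\mathbf d^\top\nabla^2\Phi(\mathbf z)\mathbf d .$$
So $B_j$ contains the ellipsoid $\{\mathbf d:\mathbf d^\top\nabla^2\Phi(\mathbf z)\mathbf d\le\delta/(72(r+1))\}$. Comparing volumes gives $\det\nabla^2\Phi(\mathbf z)\ge1/(CT^j|B_j|^2)$. Dividing by the integral above proves the lemma. ∎

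*Proof of Proposition 3.* For $j\ge1$, define $a_j$ and $v_j$ by
$$\lambda_j=T^{-a_j},\qquad|B_j|=\beta\,T^{v_j-j}|X_j| .$$
For $T\ge r+1$ these numbers are admissible, by (17) and Lemma 2.

Write $\gtrsim$ for an inequality that holds up to a factor $(\ln T)^C$. The normalizing constant of $\psi_j$ on any fiber is at most $2\ln T$. By Lemma 3, (17) and (7), on $\bar{\mathbf z}_j+B_j$ we have
$$\varphi_j\gtrsim T^{j-2v_j}/|X_j|,\qquad\psi_j\gtrsim T^{a_j}|X_{j-1}|/|X_j|.\tag{18}$$

Consider the coin tosses that restart at $j$ exactly when the first entry of the $j$th minimum in (5) is the smaller one. They have probability $2^{-r}$. They split $0,\dots,r$ into runs $i,\dots,j$, each of which begins at 0 or with a restart and then continues by extensions.

Given these tosses, the runs are independent. Within a run, $\mathbf z_l=\pi_l\mathbf z_j$, and $\mathbf z_j$ has density $\varphi_i(\pi_i\mathbf z)\prod_{l=i+1}^j\psi_l(\pi_l\mathbf z)$, where $\varphi_0=1$. By (16) and (18), on $\bar{\mathbf z}_j+B_j$ this density is
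$$\gtrsim\frac{T^{\,i-2v_i+a_{i+1}+\dots+a_j}}{|X_j|}\gtrsim\frac1{|B_j|}\,T^{-v_i-\sum_{l=i+1}^j(1-a_l+v_{l-1}-v_l)} .$$

Let $\mathsf Q$ be the law of $(\mathbf z_1,\dots,\mathbf z_r)$ under which the last point of each run is independently uniform on $\bar{\mathbf z}_j+B_j$, and the other points of the run are its projections. Multiplying over runs, the law $\mathsf P$ of the pool satisfies $\mathsf P\gtrsim T^{-\Gamma}\mathsf Q$ as measures. Under $\mathsf Q$, every $\mathbf z_l-\bar{\mathbf z}_l$ lies in $B_l$ and has mean zero.

We now bound the payoffs under $\mathsf Q$. Let stage $t$ be preceded by $l$ novel stages.

If $t$ is not novel, then $c_t(\boldsymbol\xi_t)=c_t(\bar{\mathbf x})(1+s_t)$, where $s_t=\dot c_t(\mathbf z_l-\bar{\mathbf z}_l)/c_t(\bar{\mathbf x})$. These variables have mean zero. By (15) and the definition of $B_l$, they satisfy $\sum_ts_t^2\le\frac14$. In particular $\ln(1+s_t)\ge s_t-s_t^2$.

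If $t$ is novel, then by (16) some $\mathbf x'\in X$ satisfies $\pi_l\big((\bar{\mathbf x}+\mathbf x')/2\big)=\mathbf z_l$. The centroid bound then gives $c_t(\boldsymbol\xi_t)\ge c_t(\bar{\mathbf x})/(2n+2)$.

By Jensen's inequality,
$$\mathsf E_{\mathsf Q}\prod_tc_t(\boldsymbol\xi_t)\ge e^{-1/4}(2n+2)^{-r}\prod_tc_t(\bar{\mathbf x}).$$
Together with (2), this gives $R_T\le\Gamma\ln T+r\ln n+C\ln\ln T$, and $\Gamma\le\Gamma_r$. ∎

*Proof of Proposition 4.* Discard any of the given functions that are redundant on $X$ modulo constants, which can only reduce $r$. Use the rest to define $\pi_r$ and $X_r$ before play begins. Run the AA on the fixed strategies $\sigma_r(\mathbf z)$ with prior $\varphi_r$.

The preceding argument applies with a single run and no novel stages. It gives $R_T\le v_r\ln T+C\ln\ln T$. By (16) and John's theorem, $|B_r|\le\delta^{r/2}|D_r|\le CT^{-r/2}|X_r|$. Hence $T^{v_r}\le CT^{r/2}$. ∎

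### D. Proof of Lemma 1.

**The schedule.** Let $J\ge0$ be the least integer with $\tau_1+\dots+\tau_{J+1}\ge r$. Then $J\le\log^*r$. Divide the indices $1,\dots,r$ into consecutive groups numbered $J+1,J,\dots,1$.

Group $J+1$ has $r-\tau_1-\dots-\tau_J\le\tau_{J+1}$ entries, all zero. For $k\le J$, group $k$ has the entries $\frac12,\frac14,\dots,2^{-\tau_k}$. Thus $\sum_{j\le r}a_j\le J$.

A number $u\le1$ is halved at every step of a group $k\le J$. Indeed, it is at most $2^{1-l}$ before the step with entry $2^{-l}$. So an index $i$ in group $k$ has $u_{ir}\le2^{-(\tau_1+\dots+\tau_{k-1})}$, and
$$\sum_iu_{ir}\le\sum_{k\ge1}\tau_k2^{-(\tau_1+\dots+\tau_{k-1})}=1+1+\tfrac12+\tfrac18+\cdots\le3 .$$
By (3), $\gamma(\mathbf a)\ge r-\log^*r-2$.

**The bound on $\Gamma_r$.** For admissible numbers, put
$$b_j=\max\{0,\ 1-a_j+v_{j-1}-2v_j\},\qquad W=\sum_ja_j,\qquad L=v_r+\sum_jb_j .$$
The $j$th term of (5) equals $1-a_j+v_{j-1}-v_j-b_j$. Hence $\Gamma=r-W-L$.

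Since $a_j\le2$, we have $v_{j-1}+1\le2(v_j+1)+b_j$. With $\Lambda=L+1\ge1$, it follows that
$$v_{r-m}+1\le2^m\Lambda\qquad(0\le m\le r).\tag{19}$$

We cut the indices into windows, starting from the end. Put $m_0=0$. If $m_{k-1}<r$, let $j=r-m_{k-1}$, and let $m_k$ be the least $m\in(m_{k-1},r]$ with
$$a_{r-m+1}+\dots+a_j>1-2^{-k}.$$
If there is no such $m$, put $m_k=r$. The process stops with $m_J=r$ for some $J$, and
$$W\ge\sum_{k<J}(1-2^{-k})\ge J-2 .$$

Apply (4) to the $k$th window with $i=r-m_k+1$. By the choice of $m_k$ and by (19),
$$(m_k-m_{k-1}-1)\,2^{-k-1}\le v_j\le2^{m_{k-1}}\Lambda-1 .$$
As $k-1\le m_{k-1}$, this gives $m_k\le5\Lambda\,4^{m_{k-1}}$. The numbers $Y_k=3m_k+3\Lambda+2$ therefore satisfy
$$Y_k\le20\Lambda\,4^{m_{k-1}}\le2^{Y_{k-1}}.$$
Since $r\le Y_J$ and $Y_0=3L+5$,
$$\log^*r\le J+\log^*(3L+5)\le(W+2)+(L+3).$$
The last step uses $\tau_{\lfloor L\rfloor+4}\ge16\cdot2^{\lfloor L\rfloor}\ge3L+5$. Hence $\Gamma=r-W-L\le r-\log^*r+5$.

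**Small ranks.** The schedules $(0)$, $(0,0)$ and $(0,0,\frac12)$ have values $\frac12$, $1$ and $\frac74$.

In the other direction, we always have $\Gamma\le r-W-v_r$, and (4) gives $v_r\ge\frac r2(1-W)$. These yield $\Gamma_1\le\frac12$ and $\Gamma_2\le1$. For $r=3$ they yield $\Gamma\le2-v_3/3$. The first two terms of (5) sum to at most $\Gamma_2$, so also $\Gamma\le1+v_3$. Averaging these two bounds with weights $\frac34$ and $\frac14$ gives $\Gamma_3\le\frac74$. ∎
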